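# The Reflexive Spaces in Which Sets of Efficient Points Have the Closure Property

Claude

*Autonomous unpublished manuscript*

In a real reflexive Banach space, the operation which associates with a bounded set its strictly efficient points, or its Pareto optima, is shown to be idempotent if and only if the space is a Hilbert space, has dimension at most two, or is isometric to $\ell_\infty^n$ or to $\ell_1^3$. These are also the only reflexive spaces in which the Pareto optima of every bounded set form a nonexpansive retract. In finite dimension it is enough to test finite sets.

## INTRODUCTION

Suppose that a point of a normed space $X$ is to be placed as near as possible to all the points of a set $A$. The locations worth considering form, according to the notion of improvement adopted, the set $c(A)$ of strictly efficient points, the set $E(A)$ of Pareto optima, or the set $C(A)$ of weakly efficient points. In a Hilbert space all three equal the closed convex hull of $A$, and location theory uses them in place of this hull for other norms. The first thing to ask of a hull is the *closure property*:
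$$c(c(A))=c(A),\qquad E(E(A))=E(A).$$

Earlier work approaches this question from three sides.

(i) Beauzamy and Maurey [1] studied $c(A)$ and the *optimal* sets, those with $c(M)=M$. Lacruz [9] showed that $c(A)$ need not be convex for convex $A$ in $\ell_p$, and studied the saturation of the unit ball of $\ell_1^n$. Phelps [11] and Durier [4] characterized inner product spaces by comparing sets of efficient points with the convex hull.

(ii) Durier and Michelot [5] described efficient points by means of cones $Q_\delta$, and observed that hull and closure properties follow when a subfamily of closed convex cones suffices for the description. Besides Hilbert spaces they found three cases: two-dimensional spaces, $\mathbb R^n$ with the $l^\infty$-norm (here $\ell_\infty^n$), and $\mathbb R^3$ with the $l^1$-norm (here $\ell_1^3$).

(iii) In $\ell_\infty^n$, Pareto optima are related to the tight span of Isbell [7] and Dress [3]. For compact $A\subset\ell_\infty^n$, Lim, Mémoli, Wan, Wang and Zhou [10, Sect. 5.2] proved that $E(E(A))=E(A)$ and that $E(A)$ is an injective metric space.

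We prove that, among reflexive Banach spaces, the examples of [5] are the only ones. *If either closure property holds for all bounded subsets of a reflexive space $X$, then $X$ is a Hilbert space, has dimension at most two, or is isometric to $\ell_\infty^n$ or $\ell_1^3$.* In finite dimension, the setting of location theory, the hypothesis is needed only for finite sets. No smoothness, strict convexity or polyhedrality is assumed. The same list answers two questions on nonexpansive maps (Theorem 4.1).

The main step extends the Blaschke–James characterization of ellipsoids. The unit ball of a Hilbert space is recognized by the fact that its cones $Q_\delta$ are halfspaces. We determine what happens when the closure of each of these cones merely contains a convex one.

There are four sections. Section 1 sets up the cones. Section 2 derives their convexity from the closure property. Section 3 classifies the spaces with enough convex cones. Section 4 proves the converse statements and assembles the results.

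## 1. DEFINITIONS AND FIRST PROPERTIES

### 1.1. *Notations*

The space $X\ne\{0\}$ is real, with norm $|\cdot|$, closed unit ball $B$, unit sphere $S$ and dual $X'$. Closed balls are written $B(a,r)$. The subdifferential of the norm at $x$ is $\partial\gamma(x)$, and $\partial\gamma(U)=\bigcup_{x\in U}\partial\gamma(x)$.

Let $A$ be nonempty. A point $y$ is *as good as* $x$ if $|a-y|\le|a-x|$ for all $a\in A$. It is *better* if moreover one of these inequalities is strict. Then:

- $x\in c(A)$ if no $y\neq x$ is as good as $x$;
- $x\in E(A)$ if no point is better than $x$;
- $x\in C(A)$ if no point is strictly nearer than $x$ to every $a\in A$.

By [5, Proposition 1.2], $A\subset c(A)\subset E(A)\subset C(A)$, and these sets are bounded when $A$ is. The operators $c$ and $C$ are increasing, $c(\bar A)=c(A)$, and $E(\bar A)=E(A)$.

We use three classical theorems.

**James [8].** If $\dim X\ge3$ and, for each $\delta\ne0$, there is a closed hyperplane $H\ni 0$ with $|x+t\delta|\ge|x|$ for all $x\in H$ and $t\in\mathbb R$, then the norm comes from an inner product.

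**Troyanski [13].** A reflexive space has an equivalent norm which is Fréchet differentiable away from $0$. Its original unit ball is the closed convex hull of its strongly exposed points.

**Ekeland [6].** Let $\varphi$ be continuous and bounded below on a closed subset $F$ of a Banach space, let $x_0\in F$, and let $\varepsilon>0$. There is $\bar x\in F$ with $\varphi(\bar x)\le\varphi(x_0)$ and $\varphi(x)\ge\varphi(\bar x)-\varepsilon|x-\bar x|$ for all $x\in F$.

### 1.2. *The Cones $I_\delta$ and $K_\delta$*

For $\delta\in X$ put
$$I_\delta=\{x:\ |x-\lambda\delta|<|x|\text{ for some }\lambda>0\},\qquad K_\delta=\overline{I_\delta}.$$
By convexity, $\lambda$ may be taken arbitrarily small. Both sets are empty for $\delta=0$. The sets $K_\delta$ with $\delta\neq0$ will be called the *K-cones* of $X$. A K-cone is *minimal* if it contains no other.

The cones of [5] are $Q_\delta=\{x: |x-\lambda\delta|>|x|\text{ for all }\lambda>0\}$. By [5, Proposition 1.5 and Corollary 1.1], $I_\delta=\operatorname{int}Q_{-\delta}$ and $K_\delta=\overline{Q_{-\delta}}$.

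**PROPOSITION 1.1.** *Let $\delta\ne0$.*

(1) *$I_\delta$ is open and invariant under positive homotheties, $I_{-\delta}=-I_\delta$, and $I_\delta\cap(-K_\delta)=\emptyset$. The open ball with centre $\delta$ and radius $|\delta|/2$ lies in $I_\delta$.*

(2) *$x\in I_\delta$ if and only if $p(\delta)>0$ for all $p\in\partial\gamma(x)$. In that case $|x+t\delta|>|x|$ for all $t>0$.*

(3) *An open set $U$ misses $I_\delta$ if and only if $p(\delta)\le0$ for all $p\in\partial\gamma(U)$.*

(4) *$x\notin I_\delta\cup I_{-\delta}$ if and only if $|x+t\delta|\ge|x|$ for all real $t$.*

*Proof.* The directional derivative of the norm at $x$ along $-\delta$ is $\max\{-p(\delta):p\in\partial\gamma(x)\}$. This gives (2), and shows that the open sets $I_\delta$ and $I_{-\delta}$ are disjoint. If $|x-\delta|<|\delta|/2$, then $|x-\delta|<|x|$. The rest of (1), and (4), follow from the definition.

In (3), sufficiency follows from (2). Conversely, let $x\in U$, $p\in\partial\gamma(x)$ and $p(\delta)>0$. Then $|x+t\delta|>|x|$ for $t>0$, so $x+t\delta\in I_\delta\cap U$ for small $t>0$. ∎

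**LEMMA 1.1.** *Let $x_n\to x$ in norm and $\eta_n\to\eta$ weakly. If a fixed neighbourhood of $y$ misses $x_n+I_{\eta_n}$ for all large $n$, then $y\notin x+I_\eta$.*

*Proof.* A fixed open ball about $y-x$ misses $I_{\eta_n}$ for large $n$. The condition in Proposition 1.1(3) passes to weak limits. ∎

**LEMMA 1.2.** *Let $V$ be a finite-dimensional subspace of $X$, and let $U_1,\dots,U_k$ be nonempty open subsets of $X$ with $k<\dim V$. There is $\varepsilon\in V\setminus\{0\}$ such that $K_\varepsilon$ contains none of the sets $\pm U_i$.*

*Proof.* Let $G_i\subset V'$ be the convex hull of the restrictions to $V$ of the elements of $\partial\gamma(U_i)$. Take $m_i$ in the relative interior of $G_i$, and take $\varepsilon\ne0$ in $V$ with $m_i(\varepsilon)=0$ for all $i$.

Suppose that $U_i\subset K_\varepsilon$. Then $U_i$ misses $I_{-\varepsilon}$, so $p\mapsto p(\varepsilon)$ is nonnegative on $G_i$. It vanishes at $m_i$, hence on all of $G_i$. Thus the open set $U_i$ misses $I_\varepsilon$ and its closure, a contradiction. The same argument applies to $-\varepsilon$. ∎

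### 1.3. *Convex Cones and Quotient Spaces*

When $K_\delta$ is convex, $L=K_\delta\cap(-K_\delta)$ is a closed subspace which does not contain $\delta$. Its codimension, possibly infinite, is the *rank* of $K_\delta$. A cone of rank 1 is a halfspace $\{g\ge0\}$. A cone of rank 2 is a *wedge* $\{g\ge0,\ g'\ge0\}$ with $g,g'$ independent. In these two cases the defining functionals, determined up to positive factors, are the *walls* of the cone.

Let $K_\delta$ be convex of rank at least 2. We associate with it the symmetric open set
$$Z=X\setminus(K_\delta\cup-K_\delta)$$
and the quotient map $\pi:X\to Y=X/\mathbb R\delta$. For $\eta\in X$, we write $\hat I_\eta$ and $\hat K_\eta$ for the sets $I_{\pi\eta}$ and $K_{\pi\eta}$ of the normed space $Y$. Functionals vanishing at $\delta$ are also regarded as functionals on $Y$.

**PROPOSITION 1.2.** *Let $K_\delta$ be convex of rank $r\ge2$.*

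(1) *$\pi L$ is a closed subspace of codimension $r-1$, and $\pi Z\supset Y\setminus\pi L$.*

(2) *For every $\eta$, $\ K_\eta\cap Z=\pi^{-1}(\hat K_\eta)\cap Z$ and $\hat K_\eta=\overline{\pi(K_\eta\cap Z)}$.*

(3) *If $\eta\neq0$ and $K_\eta\subset K_\delta$, then $\eta$ is a positive multiple of $\delta$. In particular $K_\delta$ is minimal.*

*Proof.* (1) The first claim holds because $L+\mathbb R\delta$ is closed and $\delta\notin L$. Since $\delta$ is interior to $K_\delta$, each line parallel to $\delta$ meets both closed sets $K_\delta$ and $-K_\delta$. If it misses their intersection $L$, it meets $Z$ by connectedness.

(2) By Proposition 1.1(4), $|\pi z|=|z|$ on the open set $Z$. Hence $I_\eta\cap Z=\pi^{-1}(\hat I_\eta)\cap Z$. Since $\pi$ is continuous and open, taking closures in $Z$ gives the first equality. The second follows because $\pi Z$ is dense and $\hat I_\eta$ is open.

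(3) Here $K_\eta\cap Z=\emptyset$, so $\hat K_\eta=\emptyset$ and $\eta\in\mathbb R\delta$. A negative multiple is excluded by Proposition 1.1(1). ∎

**DEFINITION 1.1.** The space $X$ has *property* (K) if every K-cone contains a convex K-cone.

Under (K), minimal K-cones are convex, and *every K-cone contains a minimal one*. Indeed, a convex K-cone which is not minimal is a halfspace, by Proposition 1.2(3). It then strictly contains a convex K-cone, which has rank at least 2 and is minimal.

## 2. EFFICIENT POINTS AND CONVEX CONES

This section proves a converse to the criterion of Durier and Michelot.

**THEOREM 2.1.** *Let $X$ be reflexive. Suppose that for every nonempty bounded set $A$ there is an optimal set between $A$ and $E(A)$. Then $X$ has property* (K). *If $\dim X<\infty$, the hypothesis is needed only for finite $A$.*

The hypotheses of the theorem are in force throughout the section.

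Call a set $M$ *stable* if, for each $x\notin M$, there is $\eta\ne0$ with $M\cap(x+I_\eta)=\emptyset$. Optimal sets are stable: if $x-\eta$ is as good as $x$ with respect to $M$, then $M$ misses $x+I_\eta$ by Proposition 1.1(2). Intersections of stable sets are stable, so every $A$ lies in a smallest stable set $s(A)$. The operator $s$ is increasing and commutes with positive homotheties.

Given $\delta\ne0$, put
$$M_n=s(nB\setminus I_\delta)=nM_1,\qquad F_n=\overline{X\setminus M_n}\qquad(n\ge1).$$
The sets $M_n$ increase with $n$.

**LEMMA 2.1.** *We have $0\in F_n$ for every $n$.*

*Proof.* We show that $t\delta\notin M_1$ for $t>0$. Let $0\in A\subset B\setminus I_\delta$. Then $|a|\le|a-t\delta|$ for $a\in A$, strictly for $a=0$. So $t\delta\notin E(A)$, and $t\delta\notin s(A)$ whenever the hypothesis applies to $A$. If it applies to bounded sets, take $A=B\setminus I_\delta$.

In the finite-dimensional case, let $M'$ be the union of the sets $s(A)$ over all finite $A$ as above. It contains $B\setminus I_\delta$ and misses $t\delta$. For $x\notin M'$, the sets
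$$\{\eta\in S:\ s(A)\cap(x+I_\eta)=\emptyset\}$$
are nonempty, compact and directed downwards. They have a common point. Thus $M'$ is stable and contains $M_1$. ∎

**LEMMA 2.2.** *For every $\delta\ne0$ there are $\eta\ne0$ and $f\in X'\setminus\{0\}$ with $K_\eta\subset K_\delta\cap\{f\ge0\}$.*

*Proof.* Assume $|\delta|=1$. Choose $\ell\in X'$ with $\ell(\delta)=1$ and put $Px=x-\ell(x)\delta$. Let $\|\cdot\|\ge3|\cdot|$ be an equivalent Fréchet differentiable norm. The function
$$\varphi(x)=\ell(x)+\|Px\|^2$$
is Fréchet differentiable, its derivative is bounded on bounded sets, and $\varphi'(x)\delta=1$ for all $x$.

For $n\ge2$, apply Ekeland's theorem on $F_n\cap\{\ell\ge-1\}$, with $x_0=0$ and $\varepsilon=1/n$. The resulting point $x_n$ satisfies $\varphi(x_n)\le0$, so $-1\le\ell(x_n)\le0$ and $|Px_n|\le1/3$. The open ball with centre $-\delta$ and radius $1/2$ lies in $nB\setminus I_\delta$, so it misses $F_n$. Therefore $\ell(x_n)>-1$.

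Put $f_n=\varphi'(x_n)$. Then $f_n(\delta)=1$ and $|f_n|\le\kappa$ for a constant $\kappa$. By the choice of $x_n$, there is $r_n\in(0,1)$ such that
$$f_n(v)\ge-2|v|/n\quad\text{whenever }x_n+v\in F_n\text{ and }|v|\le2r_n .$$
Choose $y_n\notin M_n$ with $|y_n-x_n|\le r_n/n$, and then $\eta_n\in S$ with $M_n\cap(y_n+I_{\eta_n})=\emptyset$. Taking $v=y_n-x_n+r_nu/|u|$ gives
$$f_n(u)\ge-\frac{4+\kappa}{n}\,|u|\qquad(u\in I_{\eta_n}).\tag{2.1}$$
Along a subsequence, $f_n\to f$ and $\eta_n\to\eta$ weakly, and $f(\delta)=1$.

Let $f(x)<0$ and $\rho=|f(x)|/(2\kappa)$. By (2.1), $B(x,\rho)$ misses $I_{\eta_n}$ for large $n$. Lemma 1.1 gives $x\notin I_\eta$, so $K_\eta\subset\{f\ge0\}$. Moreover $x+\rho\eta_n\notin I_{\eta_n}$, whence
$$|x+\rho\eta_n|\le|x|\quad\text{for large }n.$$
By Troyanski's theorem we may take for $x$ a strongly exposed point of $B$. If $\eta$ were $0$, the points $x+\rho\eta_n\in B$ would converge to $x$ weakly but not in norm, which is impossible. So $\eta\ne0$.

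Finally, $y_n/n+I_{\eta_n}$ misses $M_1\supset B\setminus I_\delta$, and $y_n/n\to0$. By Lemma 1.1, $I_\eta$ misses $\operatorname{int}(B)\setminus K_\delta$. By homogeneity, $K_\eta\subset K_\delta$. ∎

**LEMMA 2.3.** *Let $f\in X'$, $|f|=|\eta|=1$ and $|x|\le n/4$. If $x+I_\eta$ misses $nB\cap\{f\le0\}$, then $f(\eta)\ge\frac12-2|x|/n$.*

*Proof.* The open ball with centre $x+n\eta/2$ and radius $n/4$ lies in $nB$ and in $x+I_\eta$. So $f$ is positive on it, and $f(x)+nf(\eta)/2\ge n/4$. ∎

*Proof of Theorem 2.1.* By Lemma 2.2 it is enough to consider a K-cone contained in a halfspace $\{f\ge0\}$, with $|f|=1$. For each K-cone $K$ in this halfspace, put
$$D(K)=\{\zeta:\ f(\zeta)=1,\ I_\zeta\subset K\}.$$
By Lemma 2.3 with $x=0$, this set is nonempty and bounded. By Proposition 1.1(3), applied to $X\setminus K$, it is weakly closed. It is therefore weakly compact. Along a chain of K-cones the sets $D(K)$ have a common point, which provides a lower bound for the chain. By Zorn's lemma the given cone contains a minimal K-cone $K_\delta$. We prove that $K_\delta$ is convex.

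Form $M_n$ and $F_n$ for this $\delta$, and put $\Omega=\bigcap_nF_n$. This set is closed and $0\in\Omega\subset K_\delta$. Let $x\in\Omega$. Choose $x_n\notin M_n$ with $x_n\to x$, and $\eta_n\in S$ with $M_n\cap(x_n+I_{\eta_n})=\emptyset$. Along a subsequence, $\eta_n\to\eta$ weakly. Since $M_n\supset nB\cap\{f\le0\}$, Lemma 2.3 gives $f(\eta)\ge\frac12$.

Every point outside $\Omega$ has a neighbourhood contained in $M_n$ for all large $n$. Lemma 1.1 therefore gives
$$x+K_\eta\subset\Omega\subset K_\delta .$$
Multiplying by $t$ and letting $t\downarrow0$, we get $K_\eta\subset K_\delta$. By minimality $K_\eta=K_\delta$.

We have proved that $\Omega+K_\delta\subset\Omega$. As $0\in\Omega$, it follows that $\Omega=K_\delta$, and then that $K_\delta+K_\delta\subset K_\delta$. ∎

## 3. GEOMETRICAL DESCRIPTION OF THE SPACES WITH PROPERTY (K)

### 3.1. *General Results*

**THEOREM 3.1.** *Let $X$ be a Banach space of dimension at least three with property* (K).

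(1) *If every convex K-cone has rank 1, then $X$ is a Hilbert space.*

(2) *If some convex K-cone has rank at least 3, then $X$ is isometric to some $\ell_\infty^n$ or contains an isometric copy of $c_0$.*

(3) *In the remaining case, $X$ is isometric to $\ell_1^3$.*

In case (1), each $K_\delta$ contains a halfspace. Its bounding hyperplane lies in $K_\delta\cap(-K_\delta)$, so it misses $I_\delta\cup I_{-\delta}$. Proposition 1.1(4) and James's theorem give the conclusion.

For the other two cases we fix a convex $K_\delta$ of rank at least 2 and use the notation of Section 1.3. Both rest on the following lemma.

**LEMMA 3.1.** *Let $\eta\notin\mathbb R\delta$, and let $U$ be a nonempty open set contained in $K_\delta$ or in $-K_\delta$. There is $\zeta\notin\mathbb R\delta$ such that $K_\zeta$ is convex, $\hat K_\zeta\subset\hat K_\eta$, and $U\not\subset K_\zeta$.*

*Proof.* Lemma 1.2 gives $\varepsilon\ne0$ in the span of $\delta$ and $\eta$ such that $K_\varepsilon$ contains neither $U$ nor $-U$. Then $\varepsilon\notin\mathbb R\delta$, and after multiplication by a nonzero scalar we have $\pi\varepsilon=\pi\eta$. Take a convex K-cone $K_\zeta\subset K_\varepsilon$. It contains neither $U$ nor $-U$, so $\zeta\notin\mathbb R\delta$. By Proposition 1.2(2), $\hat K_\zeta\subset\hat K_\varepsilon=\hat K_\eta$. ∎

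### 3.2. *A Cone of Rank at Least Three*

In this subsection $K_\delta$ has rank at least 3, so $\pi L$ has codimension at least 2.

**LEMMA 3.2.** *Let $K_\eta$ and $K_\zeta$ be convex, with $\eta,\zeta\notin\mathbb R\delta$.*

(1) *$\hat K_\eta=\overline{\pi K_\eta}$. In particular $\hat K_\eta$ is convex.*

(2) *If $\hat K_\eta$ is a halfspace, then $K_\eta=\pi^{-1}(\hat K_\eta)$.*

(3) *If $\hat K_\zeta\subset\hat K_\eta$, then $K_\zeta\subset K_\eta$.*

*Proof.* (1) The set $G=\pi(\operatorname{int}K_\eta)\setminus\pi L$ is connected, being an open convex set with a closed subspace of codimension at least 2 removed. It is dense in $\pi K_\eta$. The set $G\cap\hat K_\eta$ is closed in $G$, and it contains the nonempty set $\hat I_\eta\setminus\pi L$. We show that it is open.

Let $y\in G\cap\hat K_\eta$ and take $z\in Z$ with $\pi z=y$. By Proposition 1.2(2), $z+t\delta\in K_\eta$ for all small $|t|$. The line $z+\mathbb R\delta$ also contains an interior point of $K_\eta$. By convexity, $z\in\operatorname{int}K_\eta$. Thus $\pi(Z\cap\operatorname{int}K_\eta)$ is a neighbourhood of $y$ contained in $\hat K_\eta$.

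Hence $G\subset\hat K_\eta$ and $\overline{\pi K_\eta}\subset\hat K_\eta$. The reverse inclusion follows from Proposition 1.2(2).

(2) Let $H$ be the hyperplane bounding $\pi^{-1}(\hat K_\eta)$. Since $\pi H\not\subset\pi L$, the set $H\cap Z$ is nonempty. It is symmetric, relatively open in $H$, and contained in $K_\eta$. So the subspace $K_\eta\cap(-K_\eta)$ contains $H$, and $K_\eta$ is a halfspace. By (1), it equals $\pi^{-1}(\hat K_\eta)$.

(3) If $\hat K_\eta$ is a halfspace, this follows from (1) and (2). Otherwise Proposition 1.2(3), applied in $Y$, allows us to assume $\pi\zeta=\pi\eta$, that is, $\zeta=\eta+t\delta$. Consider the nonempty open set
$$O=\pi^{-1}\big(Y\setminus(\hat K_\eta\cup-\hat K_\eta)\big).$$
By (1) it misses $\pm K_\eta$ and $\pm K_\zeta$. It is a union of lines parallel to $\delta$, so it contains a point $x\in I_\delta$. For $p\in\partial\gamma(x)$, Proposition 1.1 gives $p(\eta)=p(\zeta)=0<p(\delta)$. Hence $t=0$. ∎

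**LEMMA 3.3.** *If $K_\eta$ is minimal and $\eta\notin\mathbb R\delta$, then $I_\eta$ misses $I_\delta\cup I_{-\delta}$, and $K_\eta$ has rank at least 3.*

*Proof.* Suppose that $U=I_\eta\cap I_{\pm\delta}$ is nonempty for one choice of sign. Lemmas 3.1 and 3.2(3) give $K_\zeta\subset K_\eta$ with $U\not\subset K_\zeta$. This contradicts minimality.

It follows that neither $\delta$ nor $-\delta$ belongs to $K_\eta$. So $K_\eta$ is not a halfspace. If it were a wedge, its walls could be normalized so that $g(\delta)=1=-g'(\delta)$. Then $K_\eta+\mathbb R\delta=\{g+g'\ge0\}$, and Lemma 3.2(1),(2) would make $K_\eta$ a halfspace. ∎

*Proof of Theorem 3.1(2).* By Lemma 3.3 every minimal K-cone has rank at least 3, and so may play the part of $K_\delta$. Let $\delta_1,\dots,\delta_k$ be pairwise noncollinear unit vectors whose cones are minimal. The sets $I_{\delta_i}\cup I_{-\delta_i}$ are then pairwise disjoint.

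Let $V$ be the span of the $\delta_i$. Let $\Gamma\subset V'$ consist of the derivatives of the norm of $V$ at its points of differentiability. These points are dense in $V$, so $|v|=\sup_{q\in\Gamma}|q(v)|$ on $V$. If $q$ is the derivative at $x$ and $q(\delta_i)\ne0$, then $x\in I_{\delta_i}\cup I_{-\delta_i}$. This can happen for at most one $i$. Consequently
$$\Big|\sum_i t_i\delta_i\Big|=\sup_{q\in\Gamma}\max_i|t_iq(\delta_i)|=\max_i|t_i| .$$

If there are infinitely many minimal K-cones, $X$ therefore contains $c_0$ isometrically. Otherwise let $\pm K_{\delta_1},\dots,\pm K_{\delta_k}$ be all of them. Every K-cone contains one of the sets $\pm I_{\delta_i}$, so Lemma 1.2 gives $\dim X\le k$. Thus $X=V$, which is isometric to $\ell_\infty^k$. ∎

### 3.3. *Wedges and Halfspaces*

We now suppose that all convex K-cones have rank at most 2, and that
$$K_\delta=\{f_1\ge0,\ f_2\ge0\},\qquad f_1(\delta)=f_2(\delta)=1,$$
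is a wedge. Put $h=f_1-f_2$. Then $Z=\{f_1f_2<0\}$ and $\pi Z=\{h\neq0\}$. A functional is *axial* if it belongs to the span of $f_1,f_2$, and *transverse* otherwise. The lemmas below hold for any choice of the reference wedge $K_\delta$, and we shall use this freedom.

**LEMMA 3.4.** *Let $g$ be a wall of a convex K-cone $K_\eta$. If $g$ is transverse, then $g(\delta)=0$. If $g$ is axial, then $g=\pm(af_1-bf_2)$ with $a,b\ge0$, so that $g$ has the sign of $\pm h$ on $Z$.*

*Proof.* Suppose that $g$ vanishes at some $z\in Z$. As $K_\eta$ has at most one other wall, we may replace $z$ by $-z$ if necessary and assume $z\in K_\eta$. By Proposition 1.2(2), $z+t\delta\in K_\eta$ for small $|t|$. Hence $g(\delta)=0$. If $g$ is also axial, it is a multiple of $h$.

Otherwise $g$ has constant sign on $\{f_1>0>f_2\}$, and so has the form $\pm(af_1-bf_2)$ with $a,b\ge0$. ∎

Let $K_\eta$ be convex, with $\eta\notin\mathbb R\delta$. By Lemma 3.4 and Proposition 1.2(2), it is of one of three types.

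(A) All its walls are axial. Then $\hat K_\eta$ is one of the halfspaces $\{\pm h\ge0\}$.

(M) It has one axial wall and one transverse wall $g$. Then $\hat K_\eta$ is one of the wedges $\{\pm h\ge0,\ g\ge0\}$.

(T) All its walls are transverse. Then $K_\eta=\pi^{-1}(\hat K_\eta)$, and no wall of $\hat K_\eta$ is a multiple of $h$.

In particular $\hat K_\eta$ is convex and determines the type.

**LEMMA 3.5.** *If $K_\eta$ is of type* (T), *then $\hat K_\eta$ is not minimal in $Y$. Hence no wedge is of type* (T).

*Proof.* The cone $K_\eta$ is a union of lines parallel to $\delta$, so $U=I_\delta\cap\operatorname{int}K_\eta$ is nonempty. Lemma 3.1 gives a convex $K_\zeta\ne K_\eta$ with $\hat K_\zeta\subset\hat K_\eta$. If equality held, $K_\zeta$ would be of type (T) and equal to $K_\eta$. The last assertion follows from Proposition 1.2(3), applied in $Y$. ∎

**LEMMA 3.6.** *Let $K_\eta$ be of type* (M), *with $\hat K_\eta=\{h\ge0,\ g\ge0\}$. Then both*
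$$\{f_1\ge0,\ g\ge0\}\quad\text{and}\quad\{f_2\le0,\ g\ge0\}$$
*are K-cones, and $K_\eta$ is one of them.*

*Proof.* The walls of $K_\eta$ are $g$ and $k=af_1-bf_2$, with $a,b\ge0$. Since $k(\eta)>0$, we have $f_i(\eta)\ne0$ for some $i$. Lemma 3.4, with $K_\eta$ as reference wedge, shows that $f_i$ lies in the span of $k$ and $g$. As $g$ is not in the span of $f_1,f_2$, the functional $f_i$ is a multiple of $k$. Thus $K_\eta$ is one of the two displayed wedges.

The functionals $f_1,f_2,g$ are independent, so $\operatorname{int}K_\eta$ meets the interior of $K_\delta$ or of $-K_\delta$. Lemma 3.1 gives a convex $K_\zeta\ne K_\eta$ with $\hat K_\zeta\subset\hat K_\eta$. The wedge $\hat K_\eta$ is minimal, so $\hat K_\zeta=\hat K_\eta$. By the first paragraph, $K_\zeta$ is the other displayed wedge. ∎

**LEMMA 3.7.** *The transverse walls of the cones of type* (M) *are all proportional.*

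*Proof.* Suppose that two of them, $g$ and $g'$, are independent. Replacing the cones by their opposites if necessary, Lemma 3.6 shows that
$$W=\{f_1\ge0,\ g\ge0\}\quad\text{and}\quad W'=\{f_1\ge0,\ g'\ge0\}$$
are K-cones. The functionals $f_1,g,g'$ are independent, because $g(\delta)=g'(\delta)=0\ne f_1(\delta)$. With $W$ as reference wedge, $W'$ is therefore of type (M), and Lemma 3.6 shows that $\{g\le0,\ g'\ge0\}$ is a K-cone. With respect to $K_\delta$ this is a wedge of type (T), contrary to Lemma 3.5. ∎

*Proof of Theorem 3.1(3).* Let $g$ be a transverse wall of a cone of type (M). If there is no such cone, let $g$ be any functional on $Y$ independent of $h$; one exists because $\dim Y\ge2$. In $Y$ put
$$U_1=\{h>0,\ g>0\},\qquad U_2=\{h>0,\ g<0\}.$$

By Lemma 3.1, $Y$ has property (K), and each minimal K-cone of $Y$ is $\hat K_\eta$ for some convex $K_\eta$. By Lemmas 3.5 and 3.7 it is one of
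$$\{\pm h\ge0\},\qquad\pm\overline{U_1},\qquad\pm\overline{U_2}.$$
Every K-cone of $Y$ thus contains one of $\pm U_1,\pm U_2$. Lemma 1.2 gives $\dim Y=2$, so $\dim X=3$.

Lemma 1.2 also gives a K-cone of $Y$ containing neither $U_2$ nor $-U_2$. A minimal K-cone inside it must be $\pm\overline{U_1}$. Hence $\overline{U_1}$, and likewise $\overline{U_2}$, comes from a cone of type (M). By Lemma 3.6, the four wedges
$$\{f_1\ge0,\ \pm g\ge0\},\qquad\{f_2\le0,\ \pm g\ge0\}$$
are K-cones of $X$.

Use $f_1,f_2,g$ as coordinates, with basis $e_1,e_2,e_3$, and let $O$ be an open octant. One wedge $K_\eta$ of the first pair and one wedge $K_\zeta$ of the second pair are such that $O$ misses $\pm K_\eta$ and $\pm K_\zeta$. The vectors $\eta,\zeta$ are independent, since $K_\eta\ne\pm K_\zeta$. By Proposition 1.1(3), every element of $\partial\gamma(O)$ annihilates both. There are only two such functionals of norm one, say $\pm p$. So $|x|=|p(x)|$ on $O$, where $p$ cannot vanish and hence has constant sign.

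The norm is thus linear on every closed octant. Therefore $|\sum x_ie_i|=\sum|x_i|\,|e_i|$, and $X$ is isometric to $\ell_1^3$. ∎

## 4. HULL AND CLOSURE PROPERTIES

### 4.1. *The Classification*

Let $\mathcal N(A)$ be the set of nonexpansive maps $T:X\to X$ which fix every point of $A$. For such a map, $Tx$ is as good as $x$. Hence *every $T\in\mathcal N(A)$ fixes every point of $c(A)$*. A set $M$ is a *nonexpansive retract* if some $T\in\mathcal N(M)$ maps $X$ into $M$.

**THEOREM 4.1.** *Let $X$ be a reflexive Banach space. The following conditions are equivalent, where $A$ ranges over all nonempty bounded subsets of $X$.*

(1) *$c(c(A))=c(A)$.*

(2) *$E(E(A))=E(A)$.*

(3) *$c(A)$ is the set of common fixed points of $\mathcal N(A)$.*

(4) *$E(A)$ is a nonexpansive retract of $X$.*

(5) *There is an optimal set $M$ with $A\subset M\subset E(A)$.*

(6) *$X$ has property* (K).

(7) *$X$ is a Hilbert space, or $\dim X\le2$, or $X$ is linearly isometric to $\ell_\infty^n$ for some $n$ or to $\ell_1^3$.*

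*If $\dim X<\infty$, each of* (1)–(5) *may be restricted to finite sets $A$.*

The next proposition supplies the sufficiency of (7). Closure properties in these spaces go back to [5] and, for $E$ in $\ell_\infty^n$, to [10]. We give an argument which also produces the nonexpansive maps.

**PROPOSITION 4.1.** *Let $X$ be two dimensional, $\ell_\infty^n$ or $\ell_1^3$, and let $A$ be nonempty and compact.*

(1) *If $x\notin c(A)$, some $T\in\mathcal N(A)$ satisfies $Tx\ne x$.*

(2) *If $x\notin E(A)$, there are $T\in\mathcal N(E(A))$ and $a\in E(A)$ with $|Tx-a|<|x-a|$.*

*Proof. First case: $X=\ell_\infty^n$.* We have the tight span criterion
$$x\in E(A)\iff\forall a\in A\ \ \exists b\in A:\ |a-b|=|a-x|+|x-b|.\tag{4.1}$$
Indeed, under the condition on the right, any $y$ as good as $x$ satisfies $|a-y|\ge|a-b|-|y-b|\ge|a-x|$. If the condition fails for some $a$, compactness gives $\varepsilon>0$ such that $B(a,|a-x|-\varepsilon)$ and the balls $B(b,|b-x|)$, $b\in A$, meet pairwise. These cubes then have a common point, which is better than $x$.

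By (4.1), $E(A)$ is compact. Let $x\in E(E(A))$ and $a\in A$. There are $y\in E(A)$ and $b\in A$ with
$$|a-y|=|a-x|+|x-y|,\qquad|a-b|=|a-y|+|y-b|.$$
Hence $|a-b|=|a-x|+|x-b|$, and $x\in E(A)$. Thus $E(E(A))=E(A)$.

Finally, let $y$ be as good as $x$ with respect to a set $D$. The map which fixes $D$ and sends $x$ to $y$ is nonexpansive, and it extends nonexpansively to $X$, one coordinate at a time. Taking $D=A$ gives (1), and taking $D=E(A)$ gives (2).

*Second case: $\dim X=2$ or $X=\ell_1^3$.* Each $I_\delta$ is a union of sets $I_\eta$ which are open halfspaces or open wedges. In the plane, $I_\delta$ contains $\delta$ and is stable under addition of positive multiples of $\delta$. So it is an angular sector, of angle at most $\pi$ because it misses its opposite.

In $\ell_1^3$ we may assume all $\delta_i\ge0$. Call $J\subset\{1,2,3\}$ *heavy* if $\sum_{i\in J}\delta_i>\sum_{i\notin J}\delta_i$. Then $u\in I_\delta$ if and only if $\{i:u_i>0\}$ is heavy. Every heavy set contains a heavy set $J$ with at most two elements. For $\eta=\sum_{i\in J}e_i$ we have $I_\eta=\{u:u_i>0\text{ for }i\in J\}\subset I_\delta$, which proves the claim.

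In these spaces the cones $Q_\delta$ are closed [5, Proposition 1.7 and Theorem 1.1], so $K_\delta=Q_{-\delta}$. Let $x-\delta$ be as good as $x$, with $\delta\neq0$. Then $A\cap(x+K_\delta)=\emptyset$. In case (2) we take $x-\delta$ better than $x$, so that $x-a\in I_\delta$ for some $a\in A$. Choose
$$I_\eta=\{g_1>0,\ g_2>0\}\subset I_\delta,\qquad g_1(\eta)=g_2(\eta)=1,$$
where $g_1=g_2$ is allowed, and where $x-a\in I_\eta$ in case (2). For small $t>0$, the point $z=x-t\eta$ satisfies $A\cap(z+K_\eta)=\emptyset$, and also $z-a\in I_\eta$ in case (2). Define
$$Ty=y-\max\{0,\min(g_1(y-z),\,g_2(y-z))\}\,\eta .$$

This map is continuous and piecewise affine. Its linear parts are the identity and the projections $u\mapsto u-g_i(u)\eta$. These have norm one by Proposition 1.1(4), since $\ker g_i$ misses $\pm I_\eta$. So $T$ is nonexpansive. It moves exactly the points of $z+I_\eta$, among them $x$, and this proves (1).

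In case (2), let $y\in z+I_\eta$. Then $Ty-a\in K_\eta+I_\eta=I_\eta$, so $|y-a|>|Ty-a|$ by Proposition 1.1(2). Thus $Ty$ is better than $y$, and $y\notin E(A)$. Hence $T\in\mathcal N(E(A))$, and taking $y=x$ gives (2). ∎

*Proof of Theorem 4.1.* For a given $A$, (3) implies (1), because every $T\in\mathcal N(A)$ belongs to $\mathcal N(c(A))$ and so fixes $c(c(A))$. Condition (1) gives (5) with $M=c(A)$. Each of (2) and (4) gives (5) with $M=E(A)$: in the first case $c(M)\subset E(M)=M$, and in the second the retraction fixes $c(M)$.

Theorem 2.1 shows that (5) implies (6), with finite sets sufficing in finite dimension. Theorem 3.1 shows that (6) implies (7), since a reflexive space does not contain $c_0$.

It remains to derive (2), (3) and (4) from (7). In a Hilbert space, $c(A)=E(A)=\overline{\operatorname{co}}(A)$ [5, Sect. 1.2], and the nearest point map onto this set is nonexpansive. In the other cases we may assume $A$ compact. Proposition 4.1 then gives (3) and (2).

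For (4) we select a minimal map, in the manner of Bruck [2]. Put $M=E(A)$, and let $(x_j)$ and $(a_k)$ be dense sequences in $X$ and in $M$. The set $\mathcal N(M)$ is closed under composition and compact for pointwise convergence. So the continuous function
$$\Psi(T)=\sum_{j,k\ge1}2^{-j-k}\,\frac{|Tx_j-a_k|}{1+|x_j-a_k|}$$
attains its minimum at some $T\in\mathcal N(M)$.

Suppose that $Tx\notin M$ for some $x$. Proposition 4.1(2) gives $T'\in\mathcal N(M)$ and $a\in M$ with $|T'Tx-a|<|Tx-a|$. Replacing $T$ by $T'T$ increases no term of $\Psi$ and, by continuity, decreases at least one. This is impossible, so $T(X)\subset M$. ∎

### 4.2. *Consequences and Examples*

*Remark 4.1.* Say that $c$ has a *hull property* if, for some fixed family of sets, $c(A)$ is the intersection of the members containing $A$, for every bounded $A$. This implies condition (1). Conversely, under (1) the optimal sets form such a family. So in a reflexive space outside the list (7), no family of sets, conical or not, can describe $c$ as halfspaces describe the closed convex hull.

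*Remark 4.2.* Schönbeck [12] proved that a finite-dimensional space in which every nonexpansive map from a subset into the space has a nonexpansive extension is Euclidean or $\ell_\infty^n$. The extension property implies (3), as in the proof of Proposition 4.1. Condition (3) asks only that a point which can be moved nonexpansively on $A\cup\{x\}$, with $A$ fixed, can be moved somewhere by a global map. In dimension at least four, this already forces the same conclusion.

**EXAMPLE.** For the $l^1$-norm, the failure in dimension four can be seen on seven points. Let $A\subset\ell_1^4$ consist of $0$ and the six vectors $e_i+e_j$, $i<j$. The point $e_1+e_2+e_3$ is the only point within distance 1 of each of $e_1+e_2$, $e_1+e_3$, $e_2+e_3$. So it belongs to $c(A)$, as do the three similar points. In the same way $u=(1,1,1,1)$ belongs to $c(c(A))$. But $0$ and $u$ are both at distance 2 from each $e_i+e_j$, so $0$ is better than $u$. Hence $c(c(A))\not\subset E(A)$.

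**COUNTEREXAMPLE.** Reflexivity cannot be omitted from Theorem 4.1. For $0\le\theta<1$, give the space of bounded sequences the norm
$$|u|=|u|_\infty+\theta\limsup_n|u_n|,$$
and put $\sigma_n^\pm(u)=|u|_\infty\mp u_n\ge 0$. Then
$$x\in c(A)\iff\inf_{a\in A}\sigma_n^\pm(a-x)=0\ \text{ for all }n\text{ and both signs}.$$
Indeed, if one of these infima is $\varepsilon>0$, then $x\mp\varepsilon e_n$ is as good as $x$. Conversely, let $x-\delta$ be as good as $x$, with $\delta\ne0$. Choose $n$ and a sign with $\varepsilon=\pm\delta_n-\theta\limsup_m|\delta_m|>0$. The inequality $|a-x+\delta|\le|a-x|$ gives $\sigma_n^\pm(a-x)\ge\varepsilon$ for all $a\in A$.

Since each $\sigma_n^\pm$ is subadditive, $c(c(A))=c(A)$ for all these norms. We do not classify the nonreflexive spaces with the closure property, nor do we decide whether compact sets suffice in Theorem 4.1 in infinite dimension.

### 4.3. *Weakly Efficient Points*

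For $C$ the list is shorter. The question reduces to a comparison with the convex hull, of the kind made in [4, 11], and we include it for completeness.

**PROPOSITION 4.2.** *A Banach space satisfies $C(C(A))=C(A)$ for every nonempty finite $A$ if and only if it is a Hilbert space or has dimension at most two.*

*Proof.* Sufficiency is in [5, Sect. 1.2 and Theorem 4.3]. Conversely, $[x,y]\subset C(\{x,y\})$ and $C$ is increasing, so the hypothesis makes $C(A)$ convex for finite $A$. If $A\subset I_\delta$ is finite, then for small $\lambda>0$ the point $\lambda\delta$ is strictly nearer than $0$ to each point of $A$. Hence $0\notin\operatorname{co}(A)$.

The open convex set $\operatorname{co}(I_\delta)$ therefore misses $0$, and some $f\in X'$ is positive on it. The hyperplane $\ker f$ misses $I_\delta\cup I_{-\delta}$. If $\dim X\ge3$, Proposition 1.1(4) and James's theorem complete the proof. ∎

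## REFERENCES

1. B. Beauzamy and B. Maurey, Points minimaux et ensembles optimaux dans les espaces de Banach, *J. Funct. Anal.* **24** (1977), 107–139.
2. R. E. Bruck, Properties of fixed-point sets of nonexpansive mappings in Banach spaces, *Trans. Amer. Math. Soc.* **179** (1973), 251–262.
3. A. W. M. Dress, Trees, tight extensions of metric spaces, and the cohomological dimension of certain groups, *Adv. in Math.* **53** (1984), 321–402.
4. R. Durier, Sets of efficiency in a normed space and inner product, *in* "Recent Advances and Historical Development of Vector Optimization" (J. Jahn and W. Krabs, Eds.), Springer, Berlin, 1987.
5. R. Durier and C. Michelot, Sets of efficient points in a normed space, *J. Math. Anal. Appl.* **117** (1986), 506–528.
6. I. Ekeland, On the variational principle, *J. Math. Anal. Appl.* **47** (1974), 324–353.
7. J. R. Isbell, Six theorems about injective metric spaces, *Comment. Math. Helv.* **39** (1964), 65–76.
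8. R. C. James, Inner products in normed linear spaces, *Bull. Amer. Math. Soc.* **53** (1947), 559–564.
9. M. Lacruz, Sets of minimal points in $l_p$, *Proc. Amer. Math. Soc.* **111** (1991), 139–149.
10. S. Lim, F. Mémoli, Z. Wan, Q. Wang, and L. Zhou, Some results about the tight span of spheres, arXiv:2112.12646, 2021.
11. R. R. Phelps, Convex sets and nearest points, II, *Proc. Amer. Math. Soc.* **9** (1958), 867–873.
12. S. O. Schönbeck, On the extension of Lipschitz maps, *Ark. Mat.* **7** (1967), 201–209.
13. S. L. Troyanski, On locally uniformly convex and differentiable norms in certain non-separable Banach spaces, *Studia Math.* **37** (1971), 173–180.
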